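# From a Diagnostic for One Posterior Mean to a Sampler for the Whole Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted diagnostics for variational inference use many short Markov chains, in the hope that one marginal summary can be checked much more cheaply than the posterior can be sampled. We show that, when cost is measured in evaluations of the log density and its gradient, the two tasks are equivalent up to a change of dimension. This holds for smooth targets that are strongly log-concave or satisfy a log-Sobolev or Poincaré inequality. Any diagnostic that reliably separates an exactly correct marginal mean from a badly wrong one over such a class yields a sampler for the full joint distribution. The sampler is accurate in total variation and uses the same numbers of chains and iterations. It works in a polynomially smaller dimension, with an arbitrarily small loss in the constants of the class. For strongly log-concave targets with known mode, polylogarithmic losses in dimension and cost suffice at fixed accuracy, apart from the cost of optimization. The guarantee holds on average over any prescribed distribution of targets, and in the worst case if the diagnostic tolerates some positive level of evaluation noise. The reduction places no limit on computation between evaluations. We also show that, on each individual smooth strongly log-concave posterior, a diagnostic that controls false alarms over the class can detect a bounded error in a mean only by coming within a dimension-free distance of an exact posterior draw.

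## 1 INTRODUCTION

Variational inference (VI) replaces a posterior by the closest member of a tractable family. In high dimensions the result is seldom accurate as a joint distribution. Diagnostics that assess the whole approximation (Yao et al., 2018; Huggins et al., 2020) therefore tend to reject it even when the reported summaries are fine.

Wang et al. (2023) proposed to test those summaries directly. Their method, TADDAA, starts $N$ Markov chains from the approximation, runs them for $T$ iterations, and converts the drift of a summary into a lower bound on its error. Its appeal is that the chains need not converge. Its validity, however, rests on the assumption that the error shrinks monotonically along the chain, and they leave open how to check this. Behind that problem lies a more basic one: *is checking one posterior summary any easier than sampling the posterior?*

There are good reasons to expect so. For a well-conditioned Gaussian target, a marginal mean or variance costs a dimension-free number of gradient evaluations, whereas a sample costs order $\log d$ (Chewi et al., 2024). Individual functions can equilibrate long before a chain mixes (Rabinovich et al., 2020). In sparse models, marginals can have far less discretization bias than the joint law (Chen et al., 2024). Moreover, the classical reduction from sampling to marginals computes one conditional marginal per coordinate (Jerrum et al., 1986). For general discrete distributions, polynomially many rounds of such computations are unavoidable, even with polynomial parallelism (Anari et al., 2024).

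In this paper we show that, over the standard classes of smooth targets, a *single* run of a diagnostic for a *single* mean is enough to sample. The reduction ignores the diagnostic's answer and uses the points at which it evaluated the gradient.

1. A diagnostic with $N$ chains and $T$ iterations yields a total variation sampler with the same $N$ and $T$, in a polynomially smaller dimension and for a slightly smaller class (Theorem 1). The converse is elementary.
2. For strongly log-concave targets with known mode, the loss in dimension can be made polylogarithmic at fixed accuracy. The price is a polylogarithmic factor in cost, plus the cost of optimization (Theorem 2).
3. For every fixed smooth strongly log-concave posterior, a diagnostic that controls false alarms over the class can detect a bounded error only by passing within a dimension-free distance of an exact draw (Theorem 4). No check of the monotonicity assumption can avoid this.

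The first two results count evaluations, not arithmetic. They hold on average over any distribution of targets, and in the worst case for diagnostics that tolerate some evaluation noise.

Earlier negative results on diagnostics concern the certification of convergence (Bhatnagar et al., 2011; Brown, 2026; Matsui Smola, 2026). Ours concern the apparently easier task of detecting a gross error in one mean, and they apply even to nearly Gaussian targets. The evaluation complexity of sampling has been studied intensively (Chewi et al., 2024; OpenAI, 2026; Dogariu, 2026; Zhou and Suzuki, 2026). Our reduction transfers such lower bounds to marginal means without using their proofs.

Several ingredients are borrowed. Altering a function where an algorithm does not look is classical (Nemirovski and Yudin, 1983). Hiding a real instance among self-generated ones, and judging an answer softly by its performance on those, comes from direct product theorems (Impagliazzo et al., 2009). Our selection rule is the exponential mechanism (McSherry and Talwar, 2007), used for its stability as in Bassily et al. (2016). To our knowledge, the reduction from sampling to one marginal mean is new.

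## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, $d_{\rm TV}$ for total variation distance, and $\gamma_\sigma$ for $\mathcal N(0,\sigma^2I)$. The letters $C,c$ denote positive universal constants that may change from line to line.

**Targets.** A potential $V\in C^1(\mathbb R^d)$ defines the posterior $\pi_V\propto e^{-V}$, with marginal means $\mu_i(\pi_V)$. Let $\kappa\ge1$, $b\ge0$ and $\rho\in[0,1/2]$. The class $\mathcal V_\rho(d,\kappa,b)$ consists of the potentials such that

$$V(0)=0,\qquad \|\nabla V(0)\|\le b\sqrt d,\qquad \nabla V\text{ is }(\kappa+\rho)\text{-Lipschitz},$$

and one of the following holds. The choice is fixed for the class.

- **(S)** $V$ is $(1-\rho)$-strongly convex.
- **(L)** $\pi_V$ has log-Sobolev constant at most $(1-\rho)^{-1}$, and $\|\mathbb E_{\pi_V}X\|\le(b+\rho)\sqrt d$.
- **(P)** $\pi_V$ has Poincaré constant at most $(1-\rho)^{-1}$, and $\|\mathbb E_{\pi_V}X\|\le(b+\rho)\sqrt d$.

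Both constants are normalized to equal $1$ for $\gamma_1$. Types (L) and (P) allow non-convex potentials. In type (S), $b=0$ means that the mode is known. The parameter $\rho$ is a slack that may be arbitrarily small. We give each class the topology of locally uniform convergence of $(V,\nabla V)$.

**Procedures.** An *$(N,T)$-procedure* runs for $T$ iterations and evaluates $(V,\nabla V)$ at $N$ points in each. The points and the final output are arbitrary Borel functions of a random seed and the earlier answers. TADDAA with a random walk, Langevin or Barker proposal, and any inter-chain adaptation, is an $(N,T+1)$-procedure.

Each returned number may carry independent $\mathcal N(0,\tau^2)$ noise. Exact evaluation is the case $\tau=0$. When we require $\tau>0$, no bound depends on its value.

**Targeted Diagnostics.** Fix an approximation $\hat\pi$ with $\mu_1(\hat\pi)=0$, for example $\gamma_1$.

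**Definition 1.** A procedure that either raises a flag or does not is a *diagnostic with resolution $\Delta$ and error $\delta$* on a class if, for every $V$ in the class,

$$\mu_1(\pi_V)=0\ \Rightarrow\ \mathbb P(\text{flag})\le\delta,\qquad \mu_1(\pi_V)\ge\Delta\ \Rightarrow\ \mathbb P(\text{flag})\ge1-\delta .$$

For TADDAA, a flag is a nonzero error lower bound. The definition asks for little, since marginal variances in our classes are at most $2$ and $\Delta$ may be large.

A sampler gives a diagnostic immediately. Run $n$ copies of a sampler with total variation error $\varepsilon$ in parallel, and flag if the average first coordinate is at least $\Delta/2$. By Chebyshev's inequality, the error is at most $n\varepsilon+8/(n\Delta^2)$. For large $\Delta$, one copy suffices.

## 3 A DIAGNOSTIC-BASED SAMPLER

The reverse direction rests on two observations.

First, take $k$ independent blocks with potentials $V_1,\dots,V_k$ and one extra standard normal parameter $z$. Suppose each block has a smooth bounded loss $\ell_{V_j}$ with posterior mean zero. We can shift the conditional law of $z$ only where the average loss is small. This moves the mean of $z$ by at least $\Delta$, but for large $k$ it barely changes the Hessian. A diagnostic for $z$ must therefore evaluate the gradient at some point whose average loss is small.

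Second, we can find such a point without knowing the loss of the target we care about. We hide that target in a random block and generate the other blocks ourselves. A point that does well on the known blocks then does well, on average, on the unknown one.

> **Algorithm 1: Sampling with a diagnostic**
>
> **Input:** evaluations of $V$; a diagnostic in dimension $D$; a distribution $P$ on potentials; losses $(\ell_W)_W$; a smoothing level $\sigma$.
>
> 1. Set $k=\lfloor (D-1)/d\rfloor$ and draw $J$ uniformly from $\{1,\dots,k\}$. Set $V_J=V$, and draw $V_j\sim P$ independently for $j\ne J$.
> 2. Run the diagnostic on $U_0(z,x)=z^2/2+\sum_{j=1}^kV_j(x_j)$, padded to dimension $D$ with standard normal coordinates.
> 3. Let $y^1,\dots,y^M$, with $M=NT+1$, be the origin and the $x$-parts of the evaluated points.
> 4. Draw $I$ with $\mathbb P(I=i)\propto\exp\{-\lambda\sum_{j\ne J}\ell_{V_j}(y^i_j)\}$, where $\lambda=2\sqrt{(\log M)/k}$.
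> 5. **Return** $y^I_J+\sigma G$, where $G\sim\gamma_1$.

Each evaluation of $U_0$ costs one evaluation of $V$, and step 4 does not use $\ell_V$. Hence Algorithm 1 is an $(N,T)$-procedure. A duality argument shows that a suitable mixture of its instances passes all tests at once.

### 3.1 Preserving the Number and Length of the Chains

**Theorem 1.** *Fix any of the types (S), (L), (P). Let $\rho\in(0,1/2]$, $\Delta\ge1$ and $\varepsilon\in(0,1)$. Suppose an $(N,T)$-procedure is a diagnostic with resolution $\Delta$ and error $\delta$ on $\mathcal V_\rho(D,\kappa,b)$. Let $P$ be any Borel probability measure on $\mathcal V_0(d,\kappa,b)$.*

*(a) If $\sigma\in(0,1]$ and*
$$D\ge \frac{Cd}{\varepsilon^2}\Big(\log(2NT)+\frac{\Delta^2}{\rho^2\sigma^2}\Big),\tag{1}$$
*then there is an $(N,T)$-procedure whose output law $\nu_V$ satisfies*
$$\mathbb E_{V\sim P}\,d_{\rm TV}(\nu_V,\pi_V*\gamma_\sigma)\le2\delta+\varepsilon .$$

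*(b) If (1) holds with $\sigma=\varepsilon/\sqrt{\kappa d}$, then that procedure satisfies*
$$\mathbb E_{V\sim P}\,d_{\rm TV}(\nu_V,\pi_V)\le2\delta+2\varepsilon .$$

*If the diagnostic works at some noise level $\tau>0$, then in each part a single procedure attains the bound for every $V\in\mathcal V_0(d,\kappa,b)$.*

All proofs are in Appendix A. With the other parameters fixed, part (b) needs $D$ of order $d^2+d\log(2NT)$. Any $\delta\le1/3$ can be reduced to $\varepsilon$ by a majority vote over $O(\log(2/\varepsilon))$ parallel runs.

**Remark 1.** Variances are no easier. Theorem 1 also holds, with $\Delta=1$ in (1), for a procedure that separates first marginal variance $1$ from first marginal variance at least $1+c\rho$ with error $\delta$. See Appendix A.2.

### 3.2 Preserving the Dimension

With $\sigma=1$, Theorem 1(a) loses only a logarithmic factor in dimension, but it samples a smoothed posterior. For strongly log-concave targets we can remove the smoothing by conditioning on increasingly precise observations, as in stochastic localization (Eldan, 2013; see Wainwright, 2025, for a related reduction).

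**Theorem 2.** *Consider type (S), with $\rho,\Delta,\varepsilon$ as in Theorem 1. Suppose a diagnostic with resolution $\Delta$ and error $1/3$ on $\mathcal V_\rho(D,\kappa,0)$ uses $Q=NT$ evaluations. Put $m=\lceil\log_2(8\kappa d/\varepsilon^2)\rceil$ and assume*
$$D\ge Cd\,m^3\varepsilon^{-2}\big(\log(2Q)+\Delta^2/\rho^2\big).$$
*Then for every $P$ on $\mathcal V_0(d,\kappa,0)$, some procedure with at most $Cm^2(Q+\sqrt\kappa)$ exact evaluations satisfies $\mathbb E_{V\sim P}\,d_{\rm TV}(\nu_V,\pi_V)\le\varepsilon$. If the diagnostic works at some $\tau>0$, a single procedure attains this bound for every $V$ in the class.*

### 3.3 Starting from the Variational Optimum

One might hope that checking becomes easier than sampling when the approximation is known to be a good variational fit. The reduction survives this promise. Let $\mathcal Q$ be the Gaussian family, with either full or diagonal covariances. Call $\hat\pi\in\mathcal Q$ *$\zeta$-optimal* if it minimizes $\mathrm{KL}(\cdot\mid\pi_V)$ over $\mathcal Q$ to within $\zeta$.

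**Proposition 3.** *Consider type (S) and let $\zeta\in(0,1)$. Suppose the diagnostic receives $\hat\pi\in\mathcal Q$ with $\mu_1(\hat\pi)=0$ at no cost, and need satisfy Definition 1 only when $\hat\pi$ is $\zeta$-optimal. Replace $\log(2NT)$ in (1) by $\log(2NT\Delta/(\zeta\varepsilon))$. Then the $P$-average conclusions of Theorem 1 hold for a sampler that receives the optimal member of $\mathcal Q$ for its own target.*

### 3.4 What a Diagnostic Must Do on a Fixed Posterior

The results so far compare classes of problems. The next concerns one run on one posterior, with no change of dimension. The procedure may use any fixed approximation, including the variational optimum for that posterior.

**Theorem 4.** *Consider type (S). Let $V\in\mathcal V_0(d,\kappa,b)$, $\hat\mu\in\mathbb R$ and $\rho,\delta\in(0,1/2]$. Suppose a procedure flags with probability at most $\delta$ on every $U\in\mathcal V_\rho(d,\kappa,b)$ with $\mu_1(\pi_U)=\hat\mu$. Run it on $V$. Let $p$ be the probability of a flag, and let $S$ consist of the origin and the evaluated points. Then the run can be coupled with $X\sim\pi_V$ so that*
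$$\mathbb P\Big(\min_{y\in S}\|X-y\|\le R\Big)\ge p-\delta,\qquad R=C\Big(\frac{\kappa\Delta}{\rho}+\sqrt{\log(1/\delta)}\Big),$$
*where $\Delta=\max\{1,|\hat\mu-\mu_1(\pi_V)|\}$.*

The distance involves all $d$ coordinates, yet $R$ does not depend on $d$, $N$ or $T$. By comparison, an approximation with a constant error in each marginal standard deviation is at Wasserstein distance at least of order $\sqrt d$ from the posterior.

## 4 CONSEQUENCES

Throughout this section the targets are of type (S).

### 4.1 The Cost of a Diagnostic Must Grow with Dimension

OpenAI (2026) proves that sampling to total variation error $1/10$ requires $\Omega(\log d)$ exact first-order queries, for $C^2$ potentials with known minimizer and Hessian between $I$ and $2I$.

**Corollary 5.** *Fix $\rho\in(0,1/2]$ and $a\in[0,1/2)$. Any diagnostic with resolution $D^a$ and error $1/100$ on $\mathcal V_\rho(D,2,0)$, working at some $\tau>0$, has $NT=\Omega(\log D)$.*

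*Proof.* We may assume $NT\le D$. Apply the worst-case form of Theorem 1(b) with $\varepsilon=1/100$ and $d=\lfloor c\rho D^{1/2-a}\rfloor$. ∎

Thus even an error of $D^{0.49}$ standard deviations cannot be detected at dimension-free cost. Since Theorem 1 preserves $N$ and $T$ separately, it also transfers lower bounds on the number of parallel rounds, such as those of Dogariu (2026), to diagnostics over the corresponding class.

### 4.2 Checks for the Monotonicity Condition

Any reliability check computed from evaluations of the target is part of the procedure, so Theorem 4 applies to TADDAA combined with that check.

**Corollary 6.** *In Theorem 4, let $F$ be any 1-Lipschitz function. Suppose that with probability at least $1-\eta$, every $y\in S$ satisfies $|F(y)-\mathbb E_{\pi_V}F|>2R$. Then $p\le2\delta+\eta$.*

*Proof.* By Gaussian concentration, $|F(X)-\mathbb E_{\pi_V}F|\le R$ except with probability $2e^{-R^2/2}\le\delta$. The event in Theorem 4 therefore has probability at most $\eta+\delta$. ∎

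For example, let $\pi_V=\mathcal N(e_1,I)$, $b=1$ and $\hat\mu=0$. Suppose the chains remain slightly underdispersed in the other coordinates, so that $\|(y_2,\dots,y_d)\|\le0.99\sqrt d$ for all $y\in S$. For large $d$, a valid procedure then flags with probability at most $2\delta$, even if the first coordinate has mixed perfectly.

### 4.3 Most Coordinates Are Cheap

It matters that the coordinate is specified in advance. For $V\in\mathcal V_0(d,\kappa,b)$, run the unadjusted Langevin algorithm from the origin with step size $h\le2/(1+\kappa)$. Its law $\nu_T$ after $T$ steps satisfies

$$W_2(\nu_T,\pi_V)\le(1-h)^T(1+b)\sqrt d+1.65\,\kappa\sqrt{hd}$$

(Dalalyan and Karagulyan, 2019, Theorem 1). For $\varepsilon\in(0,1)$, take $h=(\varepsilon/4\kappa)^2$ and $T=\lceil h^{-1}\log(2(1+b)/\varepsilon)\rceil$. Then the right side is at most $\varepsilon\sqrt d$, and the covariance of $\nu_T$ has trace at most $4d$. The average $\bar X$ of $N=\lceil\varepsilon^{-2}\rceil$ independent chains therefore obeys

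$$\frac1d\sum_{i=1}^d\mathbb E\big(\bar X_i-\mu_i(\pi_V)\big)^2\le5\varepsilon^2 .$$

This standard calculation shows that a dimension-free budget controls the expected *fraction* of misdiagnosed means. Our results show that a guarantee for one *named* mean carries the cost of sampling.

## 5 CONCLUSION AND LIMITATIONS

Over the standard smooth classes, a reliable check of one posterior mean contains a sampler for the whole posterior. A diagnostic that avoids this cost must use model structure beyond these classes, or settle for a guarantee averaged over coordinates.

The results have three main limitations. First, the reduction is not computationally efficient, and the mixture it uses is obtained by duality. Second, for exact evaluations we prove the equivalence only for each distribution of targets, and the worst-case form needs some noise. Third, the reduction requires a class that contains small smooth perturbations of products. It says nothing about exactly Gaussian models or models with a fixed sparse graph. For types (L) and (P), it remains open whether the polynomial loss in dimension in Theorem 1(b) can be removed.

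## References

Anari, N., Gao, R., and Rubinstein, A. (2024). Parallel sampling via counting. In *STOC*.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. In *STOC*.

Bhatnagar, N., Bogdanov, A., and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. In *RANDOM*.

Brown, A. (2026). Convergence of independence Metropolis–Hastings algorithms in high dimensions: Iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

Chen, Y., Cheng, X., Niles-Weed, J., and Weare, J. (2024). Convergence of unadjusted Langevin in high dimensions: Delocalization of bias. arXiv:2408.13115.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2024). Query lower bounds for log-concave sampling. *Journal of the ACM*, 71.

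Dalalyan, A. S. and Karagulyan, A. (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*, 129.

Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

Huggins, J., Kasprzak, M., Campbell, T., and Broderick, T. (2020). Validated variational inference via practical posterior error bounds. In *AISTATS*.

Impagliazzo, R., Jaiswal, R., and Kabanets, V. (2009). Chernoff-type direct product theorems. *Journal of Cryptology*, 22.

Jerrum, M., Valiant, L., and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55.

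Matsui Smola, D. (2026). MCMC can see can't see. arXiv:2610.20020.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In *FOCS*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Rabinovich, M., Ramdas, A., Jordan, M. I., and Wainwright, M. J. (2020). Function-specific mixing times and concentration away from equilibrium. *Bayesian Analysis*, 15.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Wainwright, M. J. (2025). Fast score-based sampling via log-concave reductions. arXiv:2512.24152.

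Wang, Y., Kasprzak, M., and Huggins, J. H. (2023). A targeted accuracy diagnostic for variational approximations. In *AISTATS*.

Yao, Y., Vehtari, A., Simpson, D., and Gelman, A. (2018). Yes, but did it work?: Evaluating variational inference. In *ICML*.

Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

---

# Supplementary Materials

## A PROOFS

Fix a smooth even function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. We use three known facts.

**Fact 1** (Bakry et al., 2014). Log-Sobolev and Poincaré constants tensorize, and grow by at most a factor $K^2$ under a $K$-Lipschitz map. If $U$ is $a$-strongly convex and $F$ is 1-Lipschitz, then $\pi_U(F-\mathbb E_{\pi_U}F\ge s)\le e^{-as^2/2}$. For such $U$ and any other potential $U'$,
$$\tfrac a2W_2^2(\pi_{U'},\pi_U)\le\mathrm{KL}(\pi_{U'}\mid\pi_U)\le\tfrac1{2a}\,\mathbb E_{\pi_{U'}}\|\nabla U-\nabla U'\|^2 .$$

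**Fact 2** (Lasry and Lions, 1986). If $F$ is bounded and 1-Lipschitz on $\mathbb R^d$ and $r>0$, there is a 1-Lipschitz $\tilde F\in C^1$ with $|\tilde F-F|\le r$ whose gradient is $(1/r)$-Lipschitz.

**Fact 3** (Strassen, 1965; Villani, 2003, Theorem 1.27). Let $\alpha,\beta$ be probability measures on Polish spaces, and let $\Gamma$ be a closed subset of their product. If
$$\alpha(A)\le\beta\{y:(x,y)\in\Gamma\text{ for some }x\in A\}+\eta$$
for all closed $A$, then some coupling gives $\Gamma$ probability at least $1-\eta$.

### A.1 Proof of Theorem 1

Write $\mathcal V=\mathcal V_0(d,\kappa,b)$, $\xi=\varepsilon/5$ and $R=\xi\sigma\sqrt k$, with $k$ and $M$ as in Algorithm 1. For any prescribed universal $C_0$, taking $C$ large in (1) ensures
$$k\ge\xi^{-2}\max\{1,\log M\},\qquad R\ge C_0\Delta/\rho .\tag{2}$$

A *test* is a Borel function $h:\mathcal V\times\mathbb R^d\to[0,1]$. Given a test, define
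$$f_V(x)=\mathbb E\,h(V,x+\sigma G),\qquad \ell_V=\mathbb E_{\pi_V}f_V-f_V,\qquad L(x)=\frac1k\sum_{j=1}^k\ell_{V_j}(x_j).$$
Each $\ell_V$ has mean zero under $\pi_V$ and takes values in an interval of length one. The theorem follows from three lemmas, proved in the next subsections.

**Lemma A.1.** *For every test and all $V_1,\dots,V_k\in\mathcal V$, the list in Algorithm 1 satisfies $\mathbb P(\min_iL(y^i)<2\xi)\ge1-2\delta$.*

**Lemma A.2.** *Let $(a_{ij})$ be an $M\times k$ matrix, $M\ge2$, each of whose columns takes values in an interval of length one. Let $p^{(j)}_i\propto\exp(-\lambda\sum_{l\ne j}a_{il})$ with $\lambda=2\sqrt{(\log M)/k}$. Then*
$$\frac1k\sum_j\sum_ip_i^{(j)}a_{ij}\le\min_i\frac1k\sum_ja_{ij}+\sqrt{\frac{\log M}k}.$$

**Lemma A.3.** *The class $\mathcal V$ is compact, and $V\mapsto\pi_V$ is continuous in total variation. If $\tau>0$, the output law of every procedure is also continuous in $V$ in total variation.*

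**Passing one test.** Run Algorithm 1 with $V\sim P$. The potentials $V_1,\dots,V_k$ are then i.i.d., and the potentials and the list are jointly independent of $J$. This remains true when $\tau>0$: the real evaluation supplies the noise in the value and in block $J$ of the gradient, and we simulate the rest.

Condition on the potentials and the list, and apply Lemma A.2 with $a_{ij}=\ell_{V_j}(y_j^i)$. Since $L\le1$, Lemma A.1 and (2) give
$$\mathbb E\,\ell_V(y^I_J)\le\mathbb E\min_iL(y^i)+\xi\le2\delta+3\xi .\tag{3}$$
Let $p^h(V,\cdot)$ be the density of the output, and let $p^*(V,\cdot)$ be the density of $\pi_V*\gamma_\sigma$. Both are jointly Borel and belong to $L^1(P\otimes dx)$. Inequality (3) says that
$$\langle h,\,p^*-p^h\rangle\le2\delta+3\xi .\tag{4}$$

**Passing all tests.** Let $\mathcal C$ be the convex hull of the functions $p^h$ as $h$ ranges over all tests. Each element of $\mathcal C$ is the output density of an $(N,T)$-procedure, namely a finite mixture of instances of Algorithm 1. By the Hahn–Banach theorem,
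$$\inf_{p\in\mathcal C}\|p^*-p\|_{L^1}=\sup_{\|g\|_\infty\le1}\ \inf_{p\in\mathcal C}\langle g,\,p^*-p\rangle .$$
Given $g$, choose a Borel version with $|g|\le1$ everywhere and put $h=(1+g)/2$. Since $p^*$ and $p^h$ both integrate to one, (4) gives $\langle g,p^*-p^h\rangle\le2(2\delta+3\xi)$. Hence some mixture satisfies
$$\mathbb E_{V\sim P}\,d_{\rm TV}(\nu_V,\pi_V*\gamma_\sigma)=\tfrac12\|p^*-p\|_{L^1}\le2\delta+4\xi .\tag{5}$$
This proves (a).

**Removing the smoothing.** Since $\mathbb E_{\pi_V}\nabla V=0$, for every $v$ we have
$$\mathrm{KL}\big(\pi_V\mid\pi_V(\cdot-v)\big)=\mathbb E_{\pi_V}[V(X-v)-V(X)]\le\kappa\|v\|^2/2 .$$
Pinsker's inequality and averaging over $v\sim\gamma_\sigma$ give
$$d_{\rm TV}(\pi_V*\gamma_\sigma,\pi_V)\le\sigma\sqrt{\kappa d}/2 .\tag{6}$$
This proves (b).

**The worst case.** Let $\tau>0$. By Lemma A.3, each procedure has a continuous error function $V\mapsto d_{\rm TV}(\nu_V,\pi_V*\gamma_\sigma)$. Let $\mathcal E$ be the set of continuous functions on $\mathcal V$ that dominate the error function of some $(N,T)$-procedure at noise level $\tau$. It is convex, because procedures can be mixed and total variation is convex.

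Suppose $\mathcal E$ is disjoint from the open convex set $\{u:\max u<2\delta+5\xi\}$. Then a nonzero finite signed measure separates the two sets. It is nonnegative because $\mathcal E$ is closed under adding nonnegative continuous functions. Normalizing it gives a probability measure $P$ with $\int u\,dP\ge2\delta+5\xi$ for all $u\in\mathcal E$, which contradicts (5). So one procedure has error below $2\delta+\varepsilon$ for every $V$. Part (b) follows again from (6). ∎

### A.2 Proof of Lemma A.1 and Remark 1

The list contains the origin, so we may assume $L(0)\ge2\xi$. We regard the padding coordinates as a part of $x$ that $L$ ignores. By tensorization, $U_0\in\mathcal V_0(D,\kappa,b)$, and its first marginal is $\mathcal N(0,1)$.

**A second target.** Differentiating the Gaussian kernel gives $\|\nabla f_V\|\le1/\sigma$ and $\|\nabla^2f_V\|\le2/\sigma^2$. The blocks are disjoint, so
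$$\|\nabla L\|\le\frac1{\sigma\sqrt k},\qquad\|\nabla^2L\|\le\frac2{\sigma^2k}.$$
Thus $\chi=\theta(L/\xi)$ satisfies $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Under $\pi_{U_0}$, $L$ has mean zero and variance at most $1/(4k)$. By Chebyshev's inequality and (2),
$$\pi_{U_0}(\chi=1)\ge3/4 .\tag{7}$$

Define
$$u(z,x)=2\Delta\,\chi(x)\,\theta(z/R),\qquad\Psi(z,x)=(z-u(z,x),\,x).$$
Then $u$ vanishes for $|z|\ge2R$, and
$$0\le u\le2\Delta,\qquad\|\nabla u\|\le\frac{C\Delta}R,\qquad\|\nabla^2u\|\le\frac{C\Delta}{R^2},\qquad\|\nabla^2\partial_zu\|\le\frac{C\Delta}{R^3}.$$
For large $C_0$ we have $\|\nabla u\|\le\rho/2$. So $\Psi$ is a diffeomorphism whose inverse is $(1-\rho/2)^{-1}$-Lipschitz. The image of $\pi_{U_0}$ under $\Psi^{-1}$ is $\pi_{U_1}$, where
$$U_1=U_0+w,\qquad w=-zu+\tfrac12u^2-\log(1-\partial_zu).$$

**It belongs to the class.** The three terms of $w$ have Hessians of norm at most $C\Delta/R$, $C\Delta^2/R^2$ and $C\Delta/R^3$, respectively. Their gradients are bounded in the same way. For large $C_0$,
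$$\|\nabla^2w\|\le\rho,\qquad\|\nabla w\|\le C\Delta .\tag{8}$$
Both $w$ and $\nabla w$ vanish wherever $L\ge2\xi$, and in particular at the origin. This verifies the conditions at the origin, the Lipschitz condition on the gradient, and condition (S) when that is the type.

For types (L) and (P), Fact 1 bounds the constant of $\pi_{U_1}$ by $(1-\rho/2)^{-2}\le(1-\rho)^{-1}$. Its mean has norm at most $b\sqrt D+2\Delta\le(b+\rho)\sqrt D$. Hence $U_1\in\mathcal V_\rho(D,\kappa,b)$ in every case.

**Its mean is shifted.** Under $\pi_{U_1}$, the variable $g=z-u$ is standard normal and independent of $x$, and $x$ has the same law as under $\pi_{U_0}$. If $\chi(x)=1$ and $|g|\le2$, then $|z|\le2+2\Delta\le R$, so $u=2\Delta$. By (7),
$$\mu_1(\pi_{U_1})=\mathbb E\,u\ge2\Delta\cdot\tfrac34\cdot\tfrac34\ge\Delta .$$

Run the diagnostic on $U_0$ and $U_1$ with the same seed and noise. The runs coincide unless the run on $U_0$ evaluates a point with $L<2\xi$. Their flag probabilities differ by at least $1-2\delta$, which proves the lemma. ∎

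For Remark 1, take instead $u=a\,\chi(x)\,z\,\theta(z/R)$ with $a=c\rho$. The bounds on $|u|$ and its derivatives hold with $aR$ in place of $\Delta$, so $\|\nabla u\|\le\rho/2$ and $\|\nabla^2w\|\le\rho$ for small $c$. Under $\pi_{U_1}$, the variable $z$ is symmetric, so the mean is unchanged and $U_1$ is in the class. Moreover $|g|\le|z|\le2|g|$, and $z^2\ge(1+2a)g^2$ when $\chi=1$ and $|g|\le R/2$. By (7), the variance of $z$ is at least $1+a$ for large $C_0$. The rest of the proof is unchanged.

### A.3 Proof of Lemma A.2

Let $A_i=\sum_ja_{ij}$, $Z=\sum_ie^{-\lambda A_i}$ and $p_i=e^{-\lambda A_i}/Z$. The entropy of $p$ is at most $\log M$, and $\log Z\ge-\lambda\min_iA_i$. Hence
$$\sum_ip_iA_i\le\min_iA_i+\frac{\log M}\lambda .$$
Now fix $j$ and tilt $p$ by the weights $e^{sa_{ij}}$, for $0\le s\le\lambda$. At $s=\lambda$ this gives $p^{(j)}$. The derivative in $s$ of the tilted mean of column $j$ is its tilted variance, which is at most $1/4$. Therefore
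$$\sum_ip^{(j)}_ia_{ij}\le\sum_ip_ia_{ij}+\lambda/4 .$$
Averaging over $j$ gives an excess of at most $(\log M)/(\lambda k)+\lambda/4=\sqrt{(\log M)/k}$. ∎

### A.4 Proof of Lemma A.3

By the Arzelà–Ascoli theorem, every sequence in $\mathcal V$ has a subsequence $V_n$ such that $(V_n,\nabla V_n)$ converges locally uniformly to some $(V,\nabla V)$. In all three types, $\mathbb E_{\pi_{V_n}}\|X\|^2\le(1+b)^2d$. Tightness and locally uniform convergence give $\int e^{-V_n}\to\int e^{-V}<\infty$. By Scheffé's lemma, $\pi_{V_n}\to\pi_V$ in total variation, and the means converge by uniform integrability. Every defining condition of $\mathcal V$ passes to the limit, the functional inequalities being checked on smooth functions that are constant outside a compact set.

Now let $\tau>0$ and $V_n\to V$. Run a procedure on both potentials with the same seed, coupling the answers maximally while the runs agree. They separate with probability at most
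$$\mathbb E\sum_y\min\Big\{1,\frac{|V_n(y)-V(y)|+\|\nabla V_n(y)-\nabla V(y)\|}\tau\Big\},$$
where $y$ ranges over the $NT$ points of the run on $V$. This tends to zero by dominated convergence. ∎

### A.5 Proof of Theorem 2

Put $\varepsilon'=\varepsilon/(8m)$. A majority vote over $O(m)$ runs reduces the diagnostic's error to $\varepsilon'$. Theorem 1(a), with $\sigma=1$ and accuracy $\varepsilon'$, then gives a subroutine that uses $O(mQ)$ evaluations and samples $\pi_W*\gamma_1$ to error $3\varepsilon'$. This holds on average over any prescribed law of $W\in\mathcal V_0(d,\kappa,0)$. If $\tau>0$, it holds for every $W$, and we add the evaluation noise ourselves.

Consider the ideal process $X\sim\pi_V$ and $Y_n=X+2^{-n/2}G_n$, for $0\le n<m$, with independent $G_n\sim\gamma_1$. Given $Y_0,\dots,Y_{n-1}$, the law of $X$ has potential
$$V^{(n)}(x)=V(x)+\tfrac12\sum_{l<n}2^l\|x-Y_l\|^2 ,$$
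and the law of $Y_n$ is $\pi_{V^{(n)}}*\gamma_{2^{-n/2}}$. The potential $V^{(n)}$ is $2^n$-strongly convex, with a $2^n\kappa$-Lipschitz gradient. We simulate $Y_0,Y_1,\dots$ in turn and output $Y_{m-1}$. By (6), the ideal $Y_{m-1}$ is within $\varepsilon/4$ of $\pi_V$.

Since the mode of $V$ is the origin, $\mathbb E\|Y_l\|^2\le2d$. So $\max_l\|Y_l\|^2\le8dm/\varepsilon$ except with probability $\varepsilon/4$. We abort if this bound fails. While it holds, the minimizer of $V^{(n)}$ has norm at most
$$2^{-n}\|\nabla V^{(n)}(0)\|\le\sqrt{8dm/\varepsilon}.$$
Accelerated gradient descent (Nesterov, 2004) therefore finds, in $O(\sqrt\kappa\,m)$ evaluations, a point $x_n$ at which $g_n=2^{-n/2}\nabla V^{(n)}(x_n)$ has norm at most $\varepsilon'$. Define
$$W_n(v)=V^{(n)}(x_n+2^{-n/2}v)-V^{(n)}(x_n)-\langle g_n,v\rangle .$$
Then $W_n\in\mathcal V_0(d,\kappa,0)$. By Fact 1 and Pinsker's inequality, the linear term changes the associated distribution by at most $\varepsilon'/2$ in total variation.

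Apply the subroutine to $W_n$ and undo the affine change of variables. In the average-case version, use the subroutine for the law of $W_n$ under $V\sim P$ and the ideal process, with $W_n=\|\cdot\|^2/2$ after an abort. Each stage then has expected error at most $4\varepsilon'$ under the ideal process.

Coupling the real and ideal processes stage by stage bounds the total error by $\varepsilon/4+4m\varepsilon'+\varepsilon/4=\varepsilon$. If $\tau>0$, the same bound holds for each fixed $V$. The total cost is $O(m^2(Q+\sqrt\kappa))$. ∎

### A.6 Proof of Proposition 3

Let $q$ be the product of the optimal approximations for the blocks, with standard normal factors for $z$ and the padding. By superadditivity of the KL divergence to a product measure, $q$ is optimal for $U_0$. Give $q$ to the diagnostic.

By (8), there is a universal $C_1\ge1$ with $\|\nabla w\|\le C_1\Delta$. Add to the list the $x$-parts of $n=\lceil C_1^2\Delta^2/(\zeta\xi)\rceil$ independent draws from $q$. These cost no evaluations, and the modified form of (1) preserves (2) for the longer list.

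If $q(L<2\xi)\ge\zeta/(C_1\Delta)^2$, then one of these draws has $L<2\xi$, except with probability $e^{-1/\xi}\le\xi$.

Otherwise $\mathbb E_q\|\nabla w\|^2\le\zeta$. Let $q'\in\mathcal Q$ and $s=W_2(q,q')$. The family $\mathcal Q$ is geodesically convex in Wasserstein space, and $\mathrm{KL}(\cdot\mid\pi_{U_0})$ is 1-strongly displacement convex (Villani, 2003, Chapter 5). Optimality of $q$ gives
$$\mathrm{KL}(q'\mid\pi_{U_0})-\mathrm{KL}(q\mid\pi_{U_0})\ge s^2/2 .$$
Taylor expansion along an optimal coupling gives $\mathbb E_{q'}w-\mathbb E_qw\ge-\sqrt\zeta\,s-\rho s^2/2$. Adding the two inequalities,
$$\mathrm{KL}(q'\mid\pi_{U_1})-\mathrm{KL}(q\mid\pi_{U_1})\ge s^2/4-\sqrt\zeta\,s\ge-\zeta .$$
So $q$ is $\zeta$-optimal for $U_1$ too, and the proof of Lemma A.1 applies.

In either case, Lemma A.1 holds with $2\delta+\xi$ in place of $2\delta$. The right side of (5) becomes $2\delta+5\xi=2\delta+\varepsilon$. ∎

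### A.7 Proof of Theorem 4

Write $\pi=\pi_V$ and $\mu=\mu_1(\pi)$. We first prove the following claim.

*For every closed set $A$ with $\pi(A)\ge\delta$, we have $\mathbb P(\operatorname{dist}(S,A)\le R)\ge p-\delta$.*

Since $0\in S$, we may assume $\operatorname{dist}(0,A)>R$. Put $r=R/8$ and $t_0=2\kappa\Delta$. Apply Fact 2 to $F=\min\{\operatorname{dist}(\cdot,A),R\}$, and set
$$\psi(x)=\theta\Big(\frac{\tilde F(x)}{3r}\Big)\,\theta\Big(\frac{x_1-\mu}R\Big)\,(x_1-\mu).$$
Then $\psi$ is bounded, $\|\nabla\psi\|\le C$, and $\nabla\psi$ is $(C/R)$-Lipschitz. It vanishes near every point at distance at least $R$ from $A$. It equals $x_1-\mu$ on the open set
$$E=\{x:\operatorname{dist}(x,A)<2r,\ |x_1-\mu|<R\}.$$
If the constant in $R$ is large enough, then $V_t=V-t\psi$ belongs to $\mathcal V_\rho(d,\kappa,b)$ for all $|t|\le t_0$.

We compare $\pi_{V_t}$ with the exact tilt $\tilde\pi_t\propto e^{tx_1}\pi$. The derivative of $\mu_1(\tilde\pi_t)$ in $t$ is $\operatorname{Var}_{\tilde\pi_t}(X_1)$. This is at least $1/\kappa$, by the Cramér–Rao inequality and $\partial_1^2V\le\kappa$. Hence
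$$\mu_1(\tilde\pi_{t_0})\ge\mu+2\Delta,\qquad\mu_1(\tilde\pi_{-t_0})\le\mu-2\Delta .\tag{9}$$

By Fact 1, $\mathbb E_\pi\operatorname{dist}(X,A)\le\sqrt{2\log(1/\delta)}$ and $W_2(\tilde\pi_t,\pi)\le t_0$. For a large enough constant in $R$, both $\mathbb E_{\tilde\pi_t}\operatorname{dist}(X,A)$ and $|\mu_1(\tilde\pi_t)-\mu|$ are therefore at most $r$. Concentration under $\tilde\pi_t$ gives $\tilde\pi_t(E^c)\le3e^{-r^2/2}$. Fact 1 now yields
$$|\mu_1(\pi_{V_t})-\mu_1(\tilde\pi_t)|\le\frac{t_0}{1-\rho}\,\|\nabla\psi-e_1\|_{L^2(\tilde\pi_t)}\le Cr\,e^{-r^2/4}\le1\le\Delta .$$

The map $t\mapsto\mu_1(\pi_{V_t})$ is continuous. By (9) and the last display, its range contains $[\mu-\Delta,\mu+\Delta]$. Choose $t$ with $\mu_1(\pi_{V_t})=\hat\mu$. The procedure flags $V_t$ with probability at most $\delta$. With a shared seed and noise, its runs on $V$ and $V_t$ coincide unless $\operatorname{dist}(S,A)\le R$. This proves the claim.

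It follows that every closed set $A$ satisfies
$$\pi(A)\le\mathbb P(\operatorname{dist}(S,A)\le R)+1-p+\delta ,$$
the case $\pi(A)<\delta$ being immediate. Regard $S$ as an element of $(\mathbb R^d)^{NT+1}$. Fact 3, applied to the closed set $\{(x,S):\min_{y\in S}\|x-y\|\le R\}$, gives the required coupling. ∎
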